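\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\bigskip}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{A convexity proof of the arcsine law\\ for the roots of random orthogonal polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A uniformly distributed point in the moment space of order $2n-1$ of the interval $[0,1]$ determines a random orthogonal polynomial of degree $n$. Birke and Dette proved that the empirical distribution of its roots tends almost surely to the arcsine law. We give a one-page proof, which rests on the convexity of the moment space and needs no canonical moments, no random matrices and no explicit distribution. We also give direct proofs of their formula for the density of the roots and, with a corrected constant, of their central limit theorem for a fixed degree.
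\end{abstract}

\section{Introduction}

Write $c_k(\mu)=\int_0^1x^k\,d\mu(x)$ for the moments of a probability measure $\mu$ on $[0,1]$. As $\mu$ varies, the vectors $(c_1(\mu),\dots,c_N(\mu))^T$ fill a convex body $\M_N\subset\mathbb{R}^N$, the moment space of order $N$ [see Karlin and Shapley (1953)]. Chang, Kemperman and Studden (1993) found that for large $N$ the leading coordinates of a uniformly distributed point of $\M_N$ are close to the moments of the arcsine distribution
\begin{equation}\label{arcsine}
d\nu(x)=\frac{dx}{\pi\sqrt{x(1-x)}},\qquad 0<x<1,
\end{equation}
and have Gaussian fluctuations. Birke and Dette (2008) studied the monic orthogonal polynomials $P_{1,n},\dots,P_{n,n}$ generated by a uniformly distributed point of $\M_{2n-1}$. Their main limit theorem says that the empirical distribution of the roots of $P_{n,n}$ converges almost surely to $\nu$. They also identified the joint law of these roots as a Jacobi ensemble, and proved that the roots of $P_{m,n}$ are asymptotically normal for fixed $m$.

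Their proof of the arcsine law starts from the canonical moments, which are independent and Beta distributed, and writes the roots as eigenvalues of a tridiagonal matrix. It continues with a perturbation inequality for the spectrum, estimates for the matrix entries and a strong law for triangular arrays. Tridiagonal models also underlie the later work on Jacobi ensembles by Dette and Nagel (2009) and Trinh (2018). A second route is to determine the density of the roots first, and then to use large deviation estimates for the logarithmic energy [see Ben Arous and Guionnet (1997) for the method and Hiai and Petz (2006) for Jacobi ensembles].

The aim of this note is to show that no exact distribution is needed. Shrink $\M_{2n-1}$ by the factor $1-n^{-3}$ towards the moment vector of $\nu$. This removes at most a fraction $2n^{-2}$ of the volume, and every remaining point is the moment vector of a measure $\mu\ge n^{-3}\nu$. For any such measure a short deterministic estimate shows that the roots are nearly arcsine distributed. Shrinking is a standard device in convex geometry, and the estimate follows ideas of Erd\H{o}s and Tur\'an. We are not aware of an earlier use of this combination for random moments.

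Section 2 contains these two steps. In Section 3 we prove the three theorems of Birke and Dette (2008), keeping their numbering. The whole proof of the arcsine law consists of Lemmas \ref{shrink} and \ref{sums} and the paragraph after Theorem \ref{main}. In particular it does not use the density in Theorem \ref{density}, for which we give a classical argument. The error bound obtained for the arcsine law is strong enough to yield the central limit theorem as well, and the limiting covariance matrix turns out to be diagonal.

\section{Representing measures which dominate a multiple of the arcsine law}

We take the following textbook facts for granted [see Szeg\H{o} (1975), Chapters II and III]. Let $\mu$ be a probability measure on $[0,1]$ with infinite support. For each $m\ge1$ there is exactly one monic polynomial $P_m$ of degree $m$ which is orthogonal in $L^2(\mu)$ to all polynomials of lower degree. It depends only on $c_1(\mu),\dots,c_{2m-1}(\mu)$, and its roots are simple and lie in $(0,1)$.

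The substitution $x=(1+\cos\theta)/2$ turns $\nu$ into the uniform distribution on $[0,\pi]$, and the Chebyshev polynomials are defined by $T_k(x)=\cos k\theta$. Thus $|T_k|\le1$ on $[0,1]$. For $k\ge1$ the polynomial $2T_k$ has leading coefficient $4^k$, and $\int T_jT_k\,d\nu=\delta_{jk}/2$ for all $j\ge0$.

The first lemma is the only place where the proof of the arcsine law uses the uniform distribution $\mathcal U(\M_N)$.

\begin{lemma}\label{shrink}
Let $C\sim\mathcal U(\M_N)$ and $0<\varepsilon<1$. With probability at least $1-N\varepsilon$, the point $C$ is the moment vector of a probability measure $\mu$ on $[0,1]$ with $\mu\ge\varepsilon\nu$.
\end{lemma}

\begin{proof}
Let $c^0\in\M_N$ be the moment vector of $\nu$. As $\eta$ runs through the probability measures on $[0,1]$, the moment vectors of $\mu=(1-\varepsilon)\eta+\varepsilon\nu$ fill the subset $(1-\varepsilon)\M_N+\varepsilon c^0$ of $\M_N$. Its relative volume is $(1-\varepsilon)^N\ge1-N\varepsilon$.
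\end{proof}

The second lemma is deterministic. Comparing an orthogonal polynomial with $T_m$ in order to locate its roots is an idea of Erd\H{o}s and Tur\'an (1940). The passage from the size of a polynomial to sums over its roots follows Lemma 4 of Soundararajan (2019).

\begin{lemma}\label{sums}
Let $\mu$ be a probability measure on $[0,1]$ with $\mu\ge\varepsilon\nu$, where $\varepsilon>0$. Then the roots $x_1,\dots,x_m$ of its orthogonal polynomial $P_m$ satisfy
\[
\Big|\sum_{j=1}^mT_k(x_j)\Big|\le k\log(1+4/\varepsilon),\qquad k=1,2,\dots
\]
\end{lemma}

\begin{proof}
Put $R=4^mP_m$ and $s_k=\sum_jT_k(x_j)$. The polynomial $2T_m-R$ has degree less than $m$, so it is orthogonal to $R$ in $L^2(\mu)$. By Pythagoras' theorem,
\begin{equation}\label{norm}
\varepsilon\int R^2\,d\nu\le\int R^2\,d\mu\le\int(2T_m)^2\,d\mu\le4.
\end{equation}
For $x=(1+\cos\theta)/2$ and $x_j=(1+\cos\theta_j)/2$ we have $4|x-x_j|=|1-e^{i(\theta+\theta_j)}|\,|1-e^{i(\theta-\theta_j)}|$. The Fourier series $\log|1-e^{it}|=-\sum_{k\ge1}k^{-1}\cos kt$, which converges in $L^2$, therefore gives
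\[
u:=\log|R|=-2\sum_{k\ge1}\frac{s_k}{k}\,T_k\qquad\text{in }L^2(\nu).
\]
Hence $\int u\,d\nu=0$ and $\int uT_k\,d\nu=-s_k/k$. With $u^+=\max(u,0)$ it follows that
\begin{equation}\label{chain}
\frac{|s_k|}{k}\le\int|u|\,d\nu=\int2u^+\,d\nu\le\int\log(1+R^2)\,d\nu\le\log(1+4/\varepsilon),
\end{equation}
where the last step is Jensen's inequality combined with (\ref{norm}).
\end{proof}

\section{Exact and asymptotic distribution of the random roots}

Let $C_{2n-1}\sim\mathcal U(\M_{2n-1})$, $n\in\mathbb N$, be defined on a common probability space, with arbitrary dependence between different $n$. The boundary of a convex body is a null set, so $C_{2n-1}$ is almost surely an interior point. Every interior point $c$ has a representing measure with infinite support, because $(c-\varepsilon c^0)/(1-\varepsilon)\in\M_{2n-1}$ for small $\varepsilon>0$. Thus $C_{2n-1}$ almost surely determines monic orthogonal polynomials $P_{m,n}$ of degrees $m=1,\dots,n$. We denote the roots of $P_{m,n}$ by $X^{(m)}_{1,n}>\dots>X^{(m)}_{m,n}$ and abbreviate $X_{j,n}=X^{(n)}_{j,n}$.

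For $c\in\M_{2n-1}$ and a polynomial $q$ of degree at most $2n-1$, let $\LL(q)$ be the integral of $q$ with respect to any measure representing $c$. We write $\LL_n$ when $c=C_{2n-1}$. Gauss quadrature [see Szeg\H{o} (1975), Section 3.4] provides positive weights $W_{j,n}$ such that
\begin{equation}\label{gauss}
\LL_n(q)=\sum_{j=1}^nW_{j,n}\,q(X_{j,n}),\qquad\deg q\le2n-1.
\end{equation}

We begin with the joint law of the roots and weights, which appears in Theorem 4.8 of Gamboa and Rouault (2010). Like Birke and Dette (2008), they deduce it from the results of Killip and Nenciu (2004), but they treat the other principal representations by a direct change of variables. That method goes back to Karlin and Shapley (1953), and we use it here. The constant is a case of Selberg's integral, which we evaluate by the method of de Bruijn (1955).

\begin{theorem}\label{density}
The roots of $P_{n,n}$, listed in random order, have the density
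\[
\kappa_n\prod_{1\le i<j\le n}(x_i-x_j)^4\quad\text{on }[0,1]^n,\qquad
\kappa_n=\frac1{n!}\prod_{r=0}^{n-1}\frac{\Gamma(2r+2n)}{\Gamma(2r+1)^2\,\Gamma(2r+2)}.
\]
The vector $(W_{1,n},\dots,W_{n,n})$ is independent of the roots and has the Dirichlet distribution with parameters $(2,\dots,2)$.
\end{theorem}

\begin{proof}
For $1>x_1>\dots>x_n>0$ and positive $w_1,\dots,w_n$ with sum $1$, let $\Psi_n(x,w)\in\M_{2n-1}$ be the moment vector of $\sum_jw_j\delta_{x_j}$. By Gauss quadrature the image of $\Psi_n$ contains the interior of $\M_{2n-1}$. The map is injective, since $\prod_j(t-x_j)$ is the only monic polynomial $P$ of degree $n$ with $\LL(Pq)=0$ whenever $\deg q<n$, and the weights are then recovered by Lagrange interpolation. For a fixed polynomial $q$ of degree at most $2n-1$,
\begin{equation}\label{diff}
d\LL(q)=\sum_{j=1}^n\big\{q(x_j)\,dw_j+w_j\,q'(x_j)\,dx_j\big\}.
\end{equation}
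To compute the Jacobian at a given point, fix the polynomials
\[
q_{2j-2}(t)=\prod_{i<j}(t-x_i)^2,\qquad q_{2j-1}(t)=(t-x_j)\,q_{2j-2}(t),\qquad j=1,\dots,n.
\]
As $q_k$ is monic of degree $k$, we may replace $c_1,\dots,c_{2n-1}$ by $\LL(q_1),\dots,\LL(q_{2n-1})$ without changing the determinant. By (\ref{diff}), the Jacobian matrix in the free variables $x_1,w_2,x_2,\dots,w_n,x_n$ is then triangular, with determinant
\[
\prod_{j=1}^nw_j\,q_{2j-2}(x_j)^2=\Delta(x)^4\prod_{j=1}^nw_j,\qquad\Delta(x)=\prod_{i<j}(x_i-x_j).
\]
This proves everything except the value of $\kappa_n^{-1}=\int_{[0,1]^n}\Delta^4\,dx$.

Let $v=(\varphi_0,\dots,\varphi_{2n-1})^T$, where $\varphi_k$ is any monic polynomial of degree $k$. The same triangularity gives $\det(v(x_1),v'(x_1),\dots,v(x_n),v'(x_n))=\Delta(x)^4$. Integrating, we obtain
\[
\kappa_n^{-1}\,e_0\wedge\dots\wedge e_{2n-1}=\Big(\int_0^1v\wedge v'\,dt\Big)^{\wedge n}=\Big(\sum_{i<j}a_{ij}\,e_i\wedge e_j\Big)^{\wedge n},
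\]
where the $e_i$ are the unit vectors and $a_{ij}=\int_0^1(\varphi_i\varphi_j'-\varphi_i'\varphi_j)\,dt$. Let $\pi_k$ be the monic Legendre polynomials on $[0,1]$, for which $\int_0^1\pi_k^2\,dt=k!^4/\{(2k)!\,(2k+1)!\}$. Choose $\varphi_0=1$ and $\varphi_j(x)=j\int_0^x\pi_{j-1}\,dt$. Then $a_{01}=1$. For $j\ge2$ we have $\varphi_j(0)=\varphi_j(1)=0$, so $a_{ij}=2j\int_0^1\varphi_i\pi_{j-1}\,dt$, which vanishes if $i<j-1$. Therefore
\[
\frac1{n!\,\kappa_n}=\prod_{r=1}^{n-1}a_{2r,2r+1}
=\prod_{r=1}^{n-1}\frac{(2r-1)!\,(2r)!^2\,(2r+1)!}{(4r-1)!\,(4r+1)!}
=\prod_{r=0}^{n-1}\frac{(2r)!^2\,(2r+1)!}{(2r+2n-1)!},
\]
as claimed.
\end{proof}

We now come to the arcsine law. Its proof relies on Section 2 alone.

\begin{theorem}\label{main}
Let $F_n(x)=n^{-1}\#\{j:X_{j,n}\le x\}$. With probability one,
\[
\lim_{n\to\infty}F_n(x)=\frac1\pi\int_0^x\frac{dt}{\sqrt{t(1-t)}}\qquad\text{uniformly in }x\in[0,1].
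\]
\end{theorem}

\begin{proof}
For $n\ge2$ apply Lemmas \ref{shrink} and \ref{sums} with $N=2n-1$, $m=n$ and $\varepsilon=n^{-3}$. Outside an event of probability at most $2n^{-2}$,
\begin{equation}\label{rate}
\Big|\int T_k\,dF_n\Big|\le\frac{k\log(1+4n^3)}{n}\qquad\text{for all }k\ge1.
\end{equation}
By the Borel--Cantelli lemma, almost surely (\ref{rate}) holds for all large $n$. In that case $\int T_k\,dF_n\to0=\int T_k\,d\nu$ for every $k\ge1$, and Weierstrass' approximation theorem shows that $dF_n\to\nu$ weakly. Since the distribution function of $\nu$ is continuous, $F_n$ converges to it uniformly.
\end{proof}

\begin{remark}\rm
The same proof gives two extensions. First, the bound in Lemma \ref{sums} does not depend on $m$, so the arcsine law also holds for the roots of $P_{m_n,n}$ whenever $m_n\le n$ and $m_n/\log n\to\infty$. Secondly, Theorem \ref{main} remains true if $C_{2n-1}$ has a density bounded by $K_n$ with respect to $\mathcal U(\M_{2n-1})$, where $\log K_n=o(n)$. It suffices to take $\varepsilon=n^{-3}/K_n$.
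\end{remark}

The error in (\ref{rate}) is of smaller order than $n^{-1/2}$. On that scale the fluctuations of the moments in (\ref{gauss}) therefore come only from the weights, and the classical central limit theorem applies. As in Gamboa and Rouault (2010), we express the weights through Gamma variables.

\begin{theorem}\label{clt}
Fix $m\ge1$, and let $\xi_k=(1+\cos\vartheta_k)/2$ with $\vartheta_k=(2k-1)\pi/(2m)$, $k=1,\dots,m$, be the roots of $T_m$. Then, as $n\to\infty$,
\[
4\sqrt n\,\big(X^{(m)}_{k,n}-\xi_k\big)_{k=1}^m\ \stackrel{\mathcal D}{\longrightarrow}\ \mathcal N(0,\Gamma),\qquad
\Gamma=\frac4m\,\mathrm{diag}\big(\xi_1(1-\xi_1),\dots,\xi_m(1-\xi_m)\big).
\]
\end{theorem}

\begin{proof}
We first show that every polynomial $q$ with $\int q\,d\nu=0$ satisfies
\begin{equation}\label{cks}
\sqrt{2n}\,\LL_n(q)\ \stackrel{\mathcal D}{\longrightarrow}\ \mathcal N\Big(0,\int q^2\,d\nu\Big).
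\end{equation}
This is the theorem of Chang, Kemperman and Studden (1993) for odd orders. Let $G_1,G_2,\dots$ be independent of each other and of the roots, with density $te^{-t}$ on $(0,\infty)$. Their mean and variance equal $2$. By (\ref{gauss}) and Theorem \ref{density}, $\sqrt{2n}\,\LL_n(q)$ has the same law as
\[
\frac{2n}{G_1+\dots+G_n}\Big\{\frac1{\sqrt{2n}}\sum_{j=1}^n(G_j-2)\,q(X_{j,n})+\sqrt{2n}\int q\,dF_n\Big\}.
\]
The factor in front tends almost surely to $1$. The last term tends almost surely to $0$ by (\ref{rate}), since $q$ is a finite linear combination of $T_1,T_2,\dots$. Given the roots, the first term in braces is a sum of independent centered variables. Their variances add up to $\int q^2\,dF_n$, which tends almost surely to $\int q^2\,d\nu$, and their third absolute moments add up to $O(n^{-1/2})$. Lyapunov's theorem, applied conditionally, proves (\ref{cks}). By linearity in $q$, the convergence holds jointly for finitely many polynomials.

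The map $\Psi_m$ in the proof of Theorem \ref{density} is injective with nonzero Jacobian, so it has a smooth inverse on its open image. This inverse recovers the roots of $P_{m,n}$ from the first $2m-1$ coordinates of $C_{2n-1}$. It sends the moments of $\nu$ to the Gauss--Chebyshev rule, with nodes $\xi_k$ and weights $1/m$. To find its derivative there, put
\[
\ell_k(x)=\frac{T_m(x)}{T_m'(\xi_k)(x-\xi_k)},\qquad h_k(x)=\frac{T_m(x)\,\ell_k(x)}{T_m'(\xi_k)}.
\]
Then $\deg h_k=2m-1$, $h_k(\xi_j)=0$ and $h_k'(\xi_j)=\ell_k(\xi_j)=\delta_{jk}$. Hence $\int h_k\,d\nu=0$, and (\ref{diff}) reduces to $d\LL(h_k)=dx_k/m$. By (\ref{cks}) and Taylor's formula,
\[
X^{(m)}_{k,n}-\xi_k=m\,\LL_n(h_k)+o_P(n^{-1/2}).
\]
The limit in the theorem is therefore centered normal with $\Gamma_{kl}=8m^2\int h_kh_l\,d\nu$. Now $2T_m^2=1+T_{2m}$, and $T_{2m}$ is orthogonal to $\ell_k\ell_l$, which has degree $2m-2$. The Gauss--Chebyshev rule gives
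\[
\int T_m^2\,\ell_k\ell_l\,d\nu=\frac12\int\ell_k\ell_l\,d\nu=\frac{\delta_{kl}}{2m}.
\]
Since $T_m'(\xi_k)^2=m^2/\{\xi_k(1-\xi_k)\}$, the formula for $\Gamma$ follows.
\end{proof}

\begin{remark}\rm
Theorem 3.3 of Birke and Dette (2008) gives the covariance as $(2/m)\gamma_{k,l}$, where $\gamma_{k,l}$ is a sum of products of Chebyshev polynomials. To compare the two forms, put
\begin{align*}
b_{2j+1,k}&=T_j(\xi_k)^2-T_{j+1}(\xi_k)^2, & j&=0,\dots,m-1,\\
b_{2j,k}&=T_j(\xi_k)\{T_{j-1}(\xi_k)-T_{j+1}(\xi_k)\}, & j&=1,\dots,m-1.
\end{align*}
Multiplying out, with $T_0=1$ and $T_m(\xi_k)=0$, shows that their $\gamma_{k,l}$ equals $\frac14\sum_{r=1}^{2m-1}b_{r,k}b_{r,l}$. As $b_{r,k}=\sin\vartheta_k\sin r\vartheta_k$ and $\sum_{r=1}^{2m-1}\sin r\vartheta_k\sin r\vartheta_l=m\delta_{kl}$, we get $\gamma_{k,l}=m\,\xi_k(1-\xi_k)\delta_{kl}$. Thus $\Gamma_{kl}=(2/m)^2\gamma_{k,l}$. This is also what their proof yields, because it divides each coordinate by $m/2$. The factor $2/m$ in their statement should therefore read $(2/m)^2$.
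\end{remark}

\bigskip
\noindent{\Large References}
\medskip

{\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

G. Ben Arous, A. Guionnet (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. Probab.\ Theory Related Fields 108, 517--542.

M. Birke, H. Dette (2008). A note on random orthogonal polynomials on a compact interval. arXiv:0809.4936.

N. G. de Bruijn (1955). On some multiple integrals involving determinants. J. Indian Math.\ Soc.\ 19, 133--151.

F. C. Chang, J. H. B. Kemperman, W. J. Studden (1993). A normal limit theorem for moment sequences. Ann.\ Probab.\ 21, 1295--1309.

H. Dette, J. Nagel (2009). Some asymptotic properties of the spectrum of the Jacobi ensemble. arXiv:0904.4091.

P. Erd\H{o}s, P. Tur\'an (1940). On interpolation III. Ann.\ of Math.\ 41, 510--553.

F. Gamboa, A. Rouault (2010). Canonical moments and random spectral measures. J. Theoret.\ Probab.\ 23, 1015--1038. Numbering as in arXiv:0801.4400.

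F. Hiai, D. Petz (2006). Large deviations for functions of two random projection matrices. Acta Sci.\ Math.\ (Szeged) 72, 581--609.

S. Karlin, L. S. Shapley (1953). Geometry of moment spaces. Mem.\ Amer.\ Math.\ Soc.\ 12.

R. Killip, I. Nenciu (2004). Matrix models for circular ensembles. Int.\ Math.\ Res.\ Not.\ 50, 2665--2701.

K. Soundararajan (2019). Equidistribution of zeros of polynomials. Amer.\ Math.\ Monthly 126, 226--236. Numbering as in arXiv:1802.06506.

G. Szeg\H{o} (1975). Orthogonal Polynomials, 4th ed. Amer.\ Math.\ Soc.\ Colloq.\ Publ.\ 23, Providence, RI.

K. D. Trinh (2018). On spectral measures of random Jacobi matrices. Osaka J. Math.\ 55, 595--617. arXiv:1601.01146.

}

\end{document}
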